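\documentclass[a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\title{On a short proof of the stability of persistent entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent entropy summarizes a persistence barcode by a single number.
Atienza, Gonzalez-Diaz and Soriano-Trigueros proved that it is stable with
respect to the Wasserstein and bottleneck distances. In this paper, we prove
their theorem in a few lines, using only an identity for weighted means,
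H\"older's inequality and $\ln x\leq x-1$. The same lines give a smaller bound,
under a weaker hypothesis and with asymptotically optimal constants.
\end{abstract}

\section{Introduction}

In topological data analysis, the shape of a dataset is often recorded in a
persistence barcode, a list of the intervals during which homology classes live
in a filtration \cite{EH}. The relative lengths of these intervals form a
probability distribution, whose Shannon entropy is called persistent entropy
\cite{CGGJK,RCMP}. To use this number on noisy data, one needs to know how much
it can change when the barcode is perturbed.

Continuity of persistent entropy was studied in \cite{AGR}. The general
quantitative result is due to Atienza, Gonzalez-Diaz and Soriano-Trigueros
\cite[Theorem~3.12]{AGS}: if two finite barcodes $A$ and $B$ have $n_a$ and
$n_b$ intervals, $1\leq p\leq\infty$, and their relative error satisfies
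$r_p(A,B)\leq\frac14$, then
\begin{equation}\label{eq:AGS}
|E(A)-E(B)|\leq 2r_p(A,B)\big(\log(n_a+n_b)-\log(2r_p(A,B))\big).
\end{equation}
Recent work, such as \cite{PET}, continues to rely on \cite{AGS} for
robustness. It is also known that persistent entropy is not Lipschitz for the
$1$-Wasserstein distance \cite[Proposition~A.13]{FA}.

The only proof of \eqref{eq:AGS} that we know of is the original one. It moves
the intervals to the origin, normalizes them, and follows the distance through
these operations by means of four lemmas and three optimal matchings. It then
invokes the continuity theorem for Shannon entropy
\cite[Theorem~17.3.3]{CT}, which in turn needs the modulus of continuity of
$-x\log x$ and the maximum entropy bound. A monotonicity argument finishes the
proof.

Our objective is to prove \eqref{eq:AGS} directly, with one matching and no
continuity theorem for entropy. The numbers $E(A)$ and $E(B)$ are weighted
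means of two different lists of logarithms. We replace both lists by a single
bounded one, obtained by truncating the logarithms of $B$. What remains is to
compare two weighted means of the same list, and that takes one line.

The ingredients have precedents. Comparing entropy with cross entropy through
$\ln x\leq x-1$ is the classical proof of Gibbs' inequality; see \cite{Xu} for
the use of such variational bounds on entropy differences. Cutting off
probabilities at the level of the error divided by the number of outcomes goes
back to Lesche \cite{Lesche}, who did it inside an integral representation of
entropy. The closest argument is that of Berta, Costa Rico, Kossmann, Lami and
Zeiss \cite[Appendix~A]{BCKLZ}, for probability distributions. They mix one
distribution with its complement, bound the mixture from both sides, and
estimate a linear term and a relative entropy term. With a truncation, no
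auxiliary distribution has to be built and the second term is nonpositive
summand by summand. In addition, we work with the lengths themselves, so no
separate reduction to probability distributions is needed.

Section~2 fixes the notation. Section~3 contains the proof, an example on the
optimality of the constants, and the consequences for filtrations. Section~4
gives conclusions and a remaining question.

\section{Background}

In this section, we recall the definitions of \cite{AGS} that we need. For
persistent homology itself, see \cite{EH}.

\begin{definition}[persistence barcodes]
A \emph{persistence barcode} is a finite multiset of intervals $[x,y)$ with
$x\in\mathbb{R}$ and $x\leq y\leq\infty$. We write $\mathcal{B}$ for the set of
all barcodes, and $\mathcal{B}_F$ for the set of those whose total length is
finite and positive.
\end{definition}

\begin{notation}
The barcode $A$ has $n_a$ intervals $[x_i^a,y_i^a)$, with lengths
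$\ell_i^a=y_i^a-x_i^a$ and total length $L_a$, and similarly for $B$. We put
$n_{\max}=\max\{n_a,n_b\}$ and $L_{\max}=\max\{L_a,L_b\}$. Logarithms are in
base $2$, and expressions such as $x\log x$ or $x\log(c/x)$ are $0$ at $x=0$.
\end{notation}

\begin{definition}[Wasserstein and bottleneck distances]
A \emph{matching} is a bijection between $A$ and $B$ after intervals of zero
length have been added to them, no two added intervals being paired together.
Thus it has at most $n_a+n_b$ pairs. We give paired intervals the same index
and define the \emph{cost} of the $i$-th pair as
\[
\delta_i=\max\big\{|x_i^a-x_i^b|,\,|y_i^a-y_i^b|\big\},
\]
with $|\infty-\infty|=0$. For $1\leq p\leq\infty$, the distance $d_p(A,B)$ is
the minimum of $\|(\delta_i)_i\|_p$ over all matchings. We fix any matching
that attains it and let $n_p$ be its number of pairs.
\end{definition}

The next result links barcodes to the input data. It is used only in
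Subsection~\ref{sub:general}, and plays no part in the proof of
\eqref{eq:AGS}.

\begin{theorem}[{\cite[p.~183]{EH}, \cite[Theorem~5.2]{CSO}}]\label{thm:PH}
Fix a homology degree and a field of coefficients.
\begin{enumerate}
\item If $A,B$ are the barcodes of two monotonic functions $f,g$ on a finite
simplicial complex, then $d_\infty(A,B)\leq\|f-g\|_\infty$.
\item If $A,B$ are the barcodes of the Vietoris--Rips filtrations of two finite
metric spaces $X,Y$, each simplex entering at its diameter, then
$d_\infty(A,B)\leq 2d_{GH}(X,Y)$, where $d_{GH}$ is the Gromov--Hausdorff
distance.
\end{enumerate}
\end{theorem}

\section{Stability of persistent entropy}

We first define the two quantities in \eqref{eq:AGS}. The whole proof then
consists of Lemma~\ref{lem:means} and Theorem~\ref{thm:main}. Afterwards we
treat barcodes with intervals of infinite length.

\subsection{Persistent entropy}

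\begin{definition}[persistent entropy \cite{CGGJK,RCMP}]
For $A\in\mathcal{B}_F$, let
\[
E(A)=-\sum_i\frac{\ell_i^a}{L_a}\log\frac{\ell_i^a}{L_a}.
\]
\end{definition}

Intervals of zero length affect neither $L_a$ nor $E(A)$, so both sums may be
taken over the pairs of a matching.

\begin{definition}[relative error \cite{AGS}]
For $A,B\in\mathcal{B}_F$ and $1\leq p\leq\infty$, let
\[
r_p(A,B)=\frac{2\,(n_p)^{1-\frac1p}}{L_{\max}}\,d_p(A,B).
\]
\end{definition}

From now on, $i$ runs over the $n_p$ pairs of the fixed optimal matching.

\subsection{A preliminary lemma}

The relative error controls how far a weighted mean moves when the lengths of
$A$ are replaced by those of $B$.

\begin{lemma}\label{lem:means}
Let $A,B\in\mathcal{B}_F$ and $c_1,\dots,c_{n_p}\in[0,M]$. Then the means
\[
C_a=\sum_i\frac{\ell_i^a}{L_a}\,c_i
\qquad\mbox{and}\qquad
C_b=\sum_i\frac{\ell_i^b}{L_b}\,c_i
\]
satisfy $|C_a-C_b|\leq M\,r_p(A,B)$.
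\end{lemma}

\begin{proof}
By symmetry, assume $L_a=L_{\max}$. We have $\sum_i\ell_i^b(c_i-C_b)=0$,
$|c_i-C_b|\leq M$ and $|\ell_i^a-\ell_i^b|\leq2\delta_i$. Hence, using
H\"older's inequality in the last step,
\[
L_{\max}|C_a-C_b|
=\Big|\sum_i(\ell_i^a-\ell_i^b)(c_i-C_b)\Big|
\leq 2M\sum_i\delta_i
\leq 2M\,(n_p)^{1-\frac1p}\,d_p(A,B).\qedhere
\]
\end{proof}

This is a dual form of the estimate in \cite[Lemma~3.9]{AGS}, whose proof also
rests on $|\ell_i^a-\ell_i^b|\leq2\delta_i$ and H\"older's inequality.
Subtracting $C_b$ is what removes the projections and the case analysis.

\subsection{Stability results for $\mathcal{B}_F$}

We can now prove the main result. Inequality \eqref{eq:AGS} is the case
$r=r_p(A,B)$ of its second assertion, since $\frac14<\frac1e$.

\begin{theorem}[stability of persistent entropy]\label{thm:main}
Let $A,B\in\mathcal{B}_F$, $1\leq p\leq\infty$ and $r_p(A,B)\leq r\leq1$. Then
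\begin{equation}\label{eq:main}
|E(A)-E(B)|\leq r\log\frac{e\,n_{\max}}{r}.
\end{equation}
In particular, if $r\leq\frac1e$ then
\begin{equation}\label{eq:old}
|E(A)-E(B)|\leq 2r\big(\log(n_a+n_b)-\log(2r)\big).
\end{equation}
\end{theorem}

\begin{proof}
If $r=0$, paired intervals coincide and $E(A)=E(B)$. Let $r>0$. By symmetry, it
suffices to bound $E(A)-E(B)$ from above. Put
\[
w_i=\max\Big\{\frac{\ell_i^b}{L_b},\,\frac{r}{n_{\max}}\Big\}
\qquad\mbox{and}\qquad
c_i=-\log w_i\in\Big[0,\,\log\frac{n_{\max}}{r}\Big],
\]
and let $C_a,C_b$ be the means of Lemma~\ref{lem:means}. Since
$w_i\geq\ell_i^b/L_b$, we have $C_b\leq E(B)$, so the lemma gives
\begin{equation}\label{eq:one}
C_a-E(B)\leq C_a-C_b\leq r\log\frac{n_{\max}}{r}.
\end{equation}
The set $I=\{i:\ell_i^a>0\}$ has at most $n_{\max}$ elements and
$w_i\leq\ell_i^b/L_b+r/n_{\max}$, so $\sum_{i\in I}w_i\leq1+r$. By
$\log x\leq(x-1)\log e$,
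\begin{equation}\label{eq:two}
E(A)-C_a=\sum_{i\in I}\frac{\ell_i^a}{L_a}\log\frac{w_iL_a}{\ell_i^a}
\leq\sum_{i\in I}\Big(w_i-\frac{\ell_i^a}{L_a}\Big)\log e\leq r\log e.
\end{equation}
Adding \eqref{eq:one} and \eqref{eq:two} proves \eqref{eq:main}. If
$r\leq\frac1e$, then \eqref{eq:old} follows from
\[
\frac{e\,n_{\max}}{r}\leq\frac{n_an_b}{r^2}
\leq\Big(\frac{n_a+n_b}{2r}\Big)^2.\qedhere
\]
\end{proof}

When there are many intervals or the error is small, the bound
\eqref{eq:main} is about half of \eqref{eq:old}. A gain of this size can also
be obtained by inserting Audenaert's sharp inequality \cite{Audenaert} into the
argument of \cite{AGS}; here it requires no extra work. The following example
shows that little more can be gained.

\begin{example}\label{ex:sharp}
Let $n\geq2$, $0<r\leq\frac12$ and $h=r/n$. Let $B=\{[0,1-r)\}$, and let $A$
consist of $[-\frac h2,1-r+\frac h2)$ and $n-1$ copies of $[0,h)$. Then
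$L_{\max}=1$ and $n_{\max}=n$.

Each length in $A$ differs by at least $h$ from both $0$ and $1-r$, so in any
matching each interval of $A$ costs at least $h/2$. Equality holds when the two
long intervals are paired and each short one is paired with its midpoint. Thus
$n_p=n$, $d_p(A,B)=n^{1/p}h/2$ and $r_p(A,B)=r$ for every $p$. With
$s=(1-\frac1n)r$, the inequality $-\log(1-s)\geq s\log e$ gives
\[
E(A)-E(B)=s\log\frac nr-(1-s)\log(1-s)
\geq\Big(1-\frac1n\Big)\Big(r\log\frac{en}{r}-r^2\log e\Big).
\]
As $n\to\infty$, this is within $r^2\log e+o(1)$ of the bound \eqref{eq:main}.
So the factor $1$ in front of that bound cannot be lowered and, as $r$ may be
arbitrarily small, neither can the constant $e$ inside the logarithm.
\end{example}

\subsection{Stability results for $\mathcal{B}$}\label{sub:general}

As in \cite{AGS}, let $\mu_0(A)$ be the barcode $A$ with its intervals of
infinite length removed. Theorem~\ref{thm:main} accepts any upper bound for the
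relative error, so it applies directly to these barcodes.

\begin{corollary}\label{cor:general}
Let $A,B\in\mathcal{B}$ with $\mu_0(A),\mu_0(B)\in\mathcal{B}_F$, and let
$n=n_a+n_b$ and $L_{\max}$ be computed from $\mu_0(A)$ and $\mu_0(B)$. If
$d_\infty(A,B)\leq\varepsilon\leq\frac{L_{\max}}{8n}$ then
\[
|E(\mu_0(A))-E(\mu_0(B))|\leq\frac{4n\varepsilon}{L_{\max}}
\Big(\log n-\log\frac{4n\varepsilon}{L_{\max}}\Big).
\]
\end{corollary}

\begin{proof}
A matching with finite costs pairs infinite intervals only with each other.
Deleting these pairs shows that $d_\infty(\mu_0(A),\mu_0(B))\leq\varepsilon$.
Since $n_\infty\leq n$, we may apply \eqref{eq:old} with $p=\infty$ and
$r=2n\varepsilon/L_{\max}\leq\frac14$.
\end{proof}

By Theorem~\ref{thm:PH}, we may take $\varepsilon=\|f-g\|_\infty$ for filter
functions, which is \cite[Theorem~3.17]{AGS}. For Vietoris--Rips filtrations we
may take $\varepsilon=2d_{GH}(X,Y)$. If simplices enter at half their diameter,
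all endpoints are halved and we may take $\varepsilon=d_{GH}(X,Y)$, which gives
the formula of \cite[Theorem~3.18]{AGS}.

\begin{remark}
The last formula is printed in \cite{AGS} for simplices entering at their
diameter, but with that convention it needs a correction, such as the factor
$2$ above. This does not affect \eqref{eq:AGS}.

To see it, for $0<u\leq v\leq2u$ let $Q(u,v)$ be the four-point metric space
with four sides $u$ and two diagonals $v$. Its barcode in degree one is
$\{[u,v)\}$, or empty if $u=v$. Let $X$ consist of two copies of $Q(9,18)$ and
$200$ copies of $Q(9-\frac1{200},9+\frac1{200})$, with points in different
copies at distance $18$. Obtain $Y$ by replacing the latter $200$ copies by
$Q(9,9)$. No distance changes by more than $\frac1{200}$, so
$d_{GH}(X,Y)\leq\frac1{400}$. In degree one, $n=204$ and $L_{\max}=20$, so
$d_{GH}(X,Y)\leq L_{\max}/(8n)$. The entropies differ by
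$0.9\log\frac{20}{9}+0.1\log2000-1>1.13$, whereas the formula with
$\varepsilon=d_{GH}(X,Y)$ gives at most $0.102\log2000<1.12$.
\end{remark}

\section{Conclusions and future work}

The stability theorem for persistent entropy follows from comparing two
weighted means of one list of truncated logarithms. The argument covers all
$1\leq p\leq\infty$ at once and gives asymptotically optimal constants. A small
gap remains between Theorem~\ref{thm:main} and Example~\ref{ex:sharp}. We have
not determined the exact maximum of $|E(A)-E(B)|$ for given $n_a$, $n_b$, $p$
and $r_p(A,B)$, which would be of interest for barcodes with few intervals.

\begin{thebibliography}{99}

\bibitem{EH} H.~Edelsbrunner and J.~Harer, \emph{Computational Topology: An
Introduction}. American Mathematical Society, 2010.

\bibitem{CGGJK} H.~Chintakunta, T.~Gentimis, R.~Gonzalez-Diaz, M.-J.~Jimenez
and H.~Krim, ``An entropy-based persistence barcode,'' \emph{Pattern
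Recognition}, vol.~48, pp.~391--401, 2015.

\bibitem{RCMP} M.~Rucco, F.~Castiglione, E.~Merelli and M.~Pettini,
``Characterisation of the idiotypic immune network through persistent
entropy,'' in \emph{Proceedings of ECCS 2014}, pp.~117--128, Springer, 2016.

\bibitem{AGR} N.~Atienza, R.~Gonzalez-Diaz and M.~Rucco, ``Persistent entropy
for separating topological features from noise in Vietoris--Rips complexes,''
\emph{Journal of Intelligent Information Systems}, vol.~52, pp.~637--655, 2019.

\bibitem{AGS} N.~Atienza, R.~Gonzalez-Diaz and M.~Soriano-Trigueros, ``On the
stability of persistent entropy and new summary functions for topological data
analysis,'' \emph{Pattern Recognition}, vol.~107, 107509, 2020.
arXiv:1803.08304.

\bibitem{PET} V.~Toscano-Duran, M.~A.~Guti\'errez-Naranjo and
R.~Gonzalez-Diaz, ``Persistent entropy transform: an entropy-based descriptor
for topological data analysis,'' arXiv:2607.21476, 2026.

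\bibitem{FA} C.~Fanning and M.~E.~Aktas, ``On the spectral synthesis of
Lipschitz vectorizations of persistence diagrams,'' arXiv:2607.16957, 2026.

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information
Theory}, 2nd ed. Wiley, 2006.

\bibitem{Xu} A.~Xu, ``Continuity of generalized entropy and statistical
learning,'' arXiv:2012.15829.

\bibitem{Lesche} B.~Lesche, ``Instabilities of R\'enyi entropies,''
\emph{Journal of Statistical Physics}, vol.~27, pp.~419--422, 1982.

\bibitem{BCKLZ} M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami and J.~A.~Zeiss,
``Sharp continuity of quantum conditional entropy,'' arXiv:2607.24687, 2026.

\bibitem{CSO} F.~Chazal, V.~de Silva and S.~Oudot, ``Persistence stability for
geometric complexes,'' \emph{Geometriae Dedicata}, vol.~173, pp.~193--214,
2014.

\bibitem{Audenaert} K.~M.~R.~Audenaert, ``A sharp continuity estimate for the
von Neumann entropy,'' \emph{Journal of Physics A}, vol.~40, pp.~8127--8136,
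2007. arXiv:quant-ph/0610146.

\end{thebibliography}
\end{document}
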